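# Polynomial Tweedie Guidance for Inverse Problems: An Error Identity and Critical Exponents under Random Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance terms built from Tweedie's formula turn pretrained diffusion models into solvers for linear inverse problems. It is unclear when their outputs are posterior samples if the prior is far from Gaussian. We place Tweedie moment projected diffusions (TMPD) at the bottom of a training-free hierarchy whose $r$-th member is the best guidance of polynomial degree $r$ in the data. With exact scores, in continuous time and on average over the data, we show the following. (i) For every prior with an exponential moment, every linear operator and every positive noise level, an exact identity controls the Kullback–Leibler error at degree $r$ by the discrepancy between degrees $r$ and $2r$. (ii) For $k\le n^{r/(r+1)-\delta}$ uniformly random orthonormal measurements in dimension $n$, with fixed $\delta>0$, the mean error at degree $r$ tends to zero. This holds for isotropic log-concave priors at any noise level, including zero, and for subexponential product priors, however multimodal, at fixed positive noise. (iii) The exponent $r/(r+1)$ cannot be improved. For TMPD it equals $1/2$.

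## 1 Introduction

A diffusion model trained on clean signals can serve as a prior for many inverse problems without retraining. The missing ingredient is the likelihood of the data given a noisy state of the diffusion. DPS (Chung et al., 2023) and ΠGDM (Song et al., 2023) approximate it using the denoising mean. TMPD (Boys et al., 2024) also uses the denoising covariance, which removes the need for tuned step sizes.

Boys et al. distinguish methods that merely steer trajectories towards the data from methods that sample the posterior. They show that TMPD is exact for Gaussian priors, and give an error bound for priors whose density is within a factor $M$ of a Gaussian density. The bound is informative only for $M$ close to one. For a fixed non-Gaussian product law, $M$ is at least exponential in the dimension. At the other extreme, posterior sampling with learned scores is cryptographically hard in general (Gupta et al., 2024).

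We ask how many measurements a single guided diffusion can assimilate correctly using finitely many Tweedie moments. The TMPD update is the linear regression of the signal on the data, conditionally on the current state. Polynomial regression gives a hierarchy of rules that remain free of training and tuning.

Our first result is an identity valid for all priors with an exponential moment and all operators, at positive noise. It implies that **if the hierarchy stalls between degrees $r$ and $2r$, at all diffusion times and all larger measurement noise levels, then degree $r$ is already exact**. The identity is quantitative and bounds the error using the unconditional model alone.

We use it to find the critical number of uniformly random orthonormal measurements at every degree:

| Degree | Highest Tweedie cumulant used | Critical number of measurements |
|---|---|---|
| $1$ (TMPD) | $2$ | $n^{1/2}$ |
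| $2$ | $4$ | $n^{2/3}$ |
| $r$ | $2r$ | $n^{r/(r+1)}$ |

Below the critical exponent, the mean error vanishes for isotropic log-concave priors at any noise level, and for subexponential product priors at fixed positive noise. At the critical number, the output law stays a constant distance from the posterior for an explicit smooth prior. All results assume exact scores and continuous time.

Section 2 fixes notation and Section 3 defines the hierarchy. Section 4 states the guarantees, Section 5 discusses earlier work, and Section 6 gives the matching examples. Proofs are in the appendices.

## 2 Technical Background

Let $X\sim\mu$ on $\mathbb R^n$, with $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. We index the diffusion by its signal-to-noise ratio:
$$Z_s=sX+B_s,\qquad s\ge0,$$
where $B$ is an independent Brownian motion. The variance exploding and variance preserving processes are rescalings and time reversals of $Z$.

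Given $Z_s=z$, the law of $X$ is $\mu_{s,z}(dx)\propto e^{z\cdot x-s|x|^2/2}\mu(dx)$. Let $m$ be its mean and $K_j$ its $j$-th cumulant tensor, and put $\Sigma=K_2$ and $\bar X=X-m$. Tweedie's formulae give $m$ from the score, and $K_j=\nabla_z^{j-1}m$.

We write $\mathbb E_s$ for expectation given $Z_s$, and given the operator if it is random. The standard filtering equations are
$$dZ_s=m\,ds+dW_s,\qquad d\,\mathbb E_s[f(X)]=\mathbb E_s[f(X)\bar X]\cdot dW_s,\tag{1}$$
where $W$ is a Brownian motion. We use $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the operator norm, and $\|f\|_s^2=\mathbb E_s|f|^2$.

### 2.1 Guided sampling for linear inverse problems

Let $H\in\mathbb R^{k\times n}$ and $Y_\tau=HX+\sqrt\tau\,\xi$, with $\xi$ an independent standard Gaussian vector. The data are $Y=Y_{\sigma^2}$. A guidance rule $u(s,z,y)$ defines the sampler
$$dZ_s=(m+u)\,ds+dW_s,\qquad Z_0=0.\tag{2}$$
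Its output is $\lim Z_s/s$, or a failure symbol if this limit is undefined. Let $\mathbb Q^y$ be the path law and $q^y$ the output law.

The exact guidance is $g=\mathbb E[\bar X\mid Z_s=z,Y=y]$. The law $\mathbb P^y$ of $Z$ given $Y=y$ solves (2) with $u=g$ and a Brownian motion $W^y$. We measure the error of a rule by
$$\mathcal L(u)=\frac12\int_0^\infty\mathbb E\,|(g-u)(s,Z_s,Y)|^2\,ds,$$
under the true joint law.

Suppose $u$ is locally bounded and locally Lipschitz in $z$, and $\mathcal L(u)<\infty$. By Girsanov's theorem and localisation, the part of $\mathbb Q^y$ that is absolutely continuous with respect to $\mathbb P^y$ has density
$$e^{-N-V/2},\qquad N=\int_0^\infty(g-u)\cdot dW^y,\qquad V=\int_0^\infty|g-u|^2ds.\tag{3}$$
Consequently
$$\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid Y)\,\|\,q^Y\big)\le\mathbb E\,\mathrm{KL}(\mathbb P^Y\|\,\mathbb Q^Y)=\mathcal L(u).\tag{4}$$

## 3 Polynomial Tweedie Guidance

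### 3.1 Polynomial projections

Fix $s$, $Z_s$ and $\tau$. Assume $\tau>0$, or that $\mu$ has a density and $H$ has full row rank. Let $\Pi_r$ be the orthogonal projection, in $\|\cdot\|_s$, onto polynomials in $Y_\tau$ of degree at most $r$. Define
$$g_r=\Pi_r\bar X,$$
and let $\mathcal L_r=\mathcal L(g_r)$, with $g_r$ taken at $\tau=\sigma^2$.

**Proposition 1 (Polynomial projection).** *Let $\phi$ be the vector of monomials of degree at most $r$. Then*
$$g_r(y)=\mathbb E_s[\bar X\phi(Y_\tau)^\top]\;\mathbb E_s[\phi(Y_\tau)\phi(Y_\tau)^\top]^{-1}\phi(y).\tag{5}$$
*This rule depends on the prior only through $K_1,\dots,K_{2r}$. It minimises $\mathcal L$ among all rules of degree at most $r$ in $y$, whatever their dependence on $(s,z)$. Moreover,*
$$g_1=\Sigma H^\top S^{-1}(y-Hm),\qquad S=H\Sigma H^\top+\tau I,$$
*which is the TMPD guidance.*

The proof is in Appendix A.

### 3.2 Algorithm

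The degree-$r$ sampler runs (2) with the rule (5). One evaluation takes $O(k^{2r-1})$ directional derivatives of the denoiser along rows of $H$, each of order at most $2r-1$, and a linear solve of size $O(k^r)$. For fixed $r$, this is polynomial in the dimensions.

## 4 Theoretical Guarantees

Let $\rho=\nabla_y\log p(y\mid Z_s)$ be the score of $Y_\tau$ given $Z_s$, and let $\rho_r=\Pi_r\rho$. Tweedie's formula in measurement space gives, for $r\ge1$,
$$\rho=\frac{Hg+Hm-y}{\tau},\qquad\rho_r=\frac{Hg_r+Hm-y}{\tau}.\tag{6}$$
We compare degrees $r$ and $2r$ through the matrix-valued polynomial
$$\mathcal E_r=\Pi_r\big[g_{2r}\otimes\rho_r-g_r\otimes\rho_{2r}\big].$$
It vanishes whenever $g_{2r}=g_r$.

**Theorem 1 (General prior and operator).** *Let $\mu$ have an exponential moment, and let $H$ be arbitrary, $\sigma>0$ and $r\ge1$. Then*
$$\mathcal L_r+\frac12\int_{\sigma^2}^\infty\|\rho-\rho_r\|_0^2\,d\tau=\frac12\int_0^\infty\!\!\int_{\sigma^2}^\infty\mathbb E\Big[|\mathcal E_r|^2-2\langle\mathcal E_r,\nabla_yg_r\rangle\Big]d\tau\,ds.\tag{7}$$
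*In particular, with $\mathsf E_r=\int_0^\infty\int_{\sigma^2}^\infty\mathbb E|\mathcal E_r|^2\,d\tau\,ds$,*
$$\mathcal L_r\le\tfrac12\mathsf E_r+\sqrt{2\,I(X;Y)\,\mathsf E_r}.$$

See Appendix B.1. Both terms on the left of (7) are nonnegative and involve intractable conditional laws. On the right, the expectation given $Z_s$ is an explicit function of $K_1,\dots,K_{4r}$, which is then averaged along the unconditional diffusion.

To apply the theorem we need bounds on the derivatives of the denoiser. A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. Let $\|T\|_\flat$ be the largest operator norm of a flattening of $T$. Write $U\prec v$ if, for all $c,D>0$, we have $\mathbb P(U>n^cv)\le n^{-D}$ for large $n$, uniformly in parameters such as $s$ and $\tau$.

A sequence of priors on $\mathbb R^n$ is **tame** if
$$\|K_j(s,Z_s)\|_\flat\prec(1+s)^{-j/2}\qquad\text{for every fixed }j\ge2.$$

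**Proposition 2 (Tame priors).** *The following priors are tame:*

1. *priors with independent coordinates $X_i$ in some orthonormal basis, where $\mathbb Ee^{c|X_i|}\le2$ for a fixed $c>0$;*
2. *log-concave densities with covariance at most $I$.*

The first class includes binary signals, spike-and-slab wavelet priors and other laws with exponentially many modes. The proof is in Appendix B.3.

**Theorem 2 (Random measurements).** *Fix $r\ge1$ and $\delta>0$, and let $1\le k\le n^{1-\delta}$. Let $H$ be uniform among $k\times n$ matrices with orthonormal rows, independently of everything else. Assume either*

* *(a) the priors are tame and $\sigma>0$ is fixed, or*
* *(b) the priors are isotropic and log-concave, and $\sigma=\sigma_n\ge0$ is arbitrary.*

*Then*
$$\mathbb E_H\mathcal L_r\le n^{o(1)}\left(\frac{k^{r+1}}{n^r}+\Big(\frac kn\Big)^{(r+1)/2}\right).\tag{8}$$

The proof occupies Appendices B.4–B.7. Under these assumptions, (4) shows that degree $r$ samples the posterior asymptotically when $k\le n^{r/(r+1)-\delta}$. The error is the total KL divergence, with no normalisation by $n$ or $k$. Throughout the range $k\le n^{1-\delta}$, any fixed degree $r\ge2(D+1)/\delta$ has error $O(n^{-D})$.

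## 5 Related Work

The rule $g_1$ is due to Boys et al. (2024) and Finzi et al. (2023). In continuous time, its diagonal variants, ΠGDM, and DPS with a residual-independent step size are all affine in $y$. Proposition 1 and Theorem 3(i) below apply to them. Delgadino et al. (2026) represent the bias of DPS by a Feynman–Kac formula, and Burns and Fridovich-Keil (2026) study failures of moment matching. Meng (2026) relates the energy of the exact guidance to mutual information, building on Guo et al. (2005).

Other algorithms have guarantees beyond Gaussian priors. These include message passing within diffusions (Montanari and Wu, 2023), tilted transport (Bruna and Han, 2024), annealed Langevin dynamics for log-concave priors (Xun et al., 2025), and an iterative solver for sparse priors (Lee et al., 2026). Our results determine what a single run guided by finitely many Tweedie moments achieves.

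Polynomial estimators in Gaussian channels were studied by Alghamdi and Calmon (2021) and Schramm and Wein (2022). The projection $\rho_r$ is score matching over polynomials (Hyvärinen, 2005). Proving optimality of an estimator by integrating over a noise parameter is the idea behind the area theorem of coding theory (Méasson et al., 2008). Near-linearity of conditional means under low-dimensional random projections goes back to Hall and Li (1993).

## 6 Examples at the Threshold

**Theorem 3 (Sharpness).** *Fix $r\ge1$, $\sigma>0$ and $\delta>0$, and let $H$ be as in Theorem 2.*

*(i) Let $\mu=\nu^{\otimes n}$, where $\nu$ is a fixed law with an exponential moment that is neither Gaussian nor a point mass. There is $c>0$ such that, for large $n$ and $n^{r/(r+1)}\le k\le n^{1-\delta}$, every rule $u$ of degree at most $r$ in $y$ satisfies*
$$\mathbb E_H\mathcal L(u)\ge c\,k^{r+1}/n^r.$$

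*(ii) Let $\mu=\nu^{\otimes n}$ with*
$$\nu(dx)\propto\exp\big(-x^2/2+\lambda\cos(x-(r+2)\pi/2)\big)\,dx,$$
*where $\lambda>0$ is fixed and small enough in terms of $r$ and $\sigma$. For $k=\lceil n^{r/(r+1)}\rceil$, the degree-$r$ sampler satisfies*
$$\liminf_{n\to\infty}\ \mathbb E_{H,Y}\big\|q^Y-\mu(\cdot\mid Y)\big\|_{\rm TV}>0.$$

See Appendix C. Part (i) concerns trajectories and matches (8) up to $n^{o(1)}$. Part (ii) shows that the failure reaches the output, even for a smooth, strongly log-concave prior.

## 7 Discussion, limitations and future work

For tame priors at fixed positive noise under random orthonormal measurements, TMPD has critical exponent $1/2$. Higher Tweedie moments raise this exponent arbitrarily close to one.

We have not treated score error or time discretisation. Theorem 2 excludes fixed operators such as inpainting masks, a number of measurements proportional to $n$, and mixtures with widely separated components. Theorem 1 holds in all these settings at positive noise, and estimating its right side there is a natural next step. The cost of (5) also grows quickly with $r$, so practical use of high degrees would need further approximation.

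## A Proofs for Section 3

Equation (5) solves the normal equations. The Gram matrix is invertible because $Y_\tau$ has a density. All entries are polynomials in $K_1,\dots,K_{2r}$, and the case $r=1$ is linear regression. Since $g=\mathbb E_s[\bar X\mid Y_\tau]$, we have $g_r=\Pi_rg$. This gives minimality at each $(s,z)$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Fix a rectangle $[0,s_1]\times[\tau_0,\tau_1]$ with $\tau_0=\sigma^2$.

**The exact quantities.** The I-MMSE identity (Guo et al., 2005) states that $\partial_sI(X;Z_s)=\frac12\mathbb E|\bar X|^2$. Apply it with and without conditioning on $Y_\tau$ to get
$$\int_0^{s_1}\mathbb E|g|^2ds=2I(Y_\tau;Z_{s_1})=2h(Y_\tau)-2h(Y_\tau\mid Z_{s_1}),\tag{9}$$
where $h$ is differential entropy. De Bruijn's identity is $\partial_\tau h(Y_\tau\mid Z_s)=\frac12\mathbb E|\rho|^2$. Therefore
$$\int_0^{s_1}\big[\mathbb E|g|^2\big]_{\tau=\tau_1}^{\tau=\tau_0}\,ds=\int_{\tau_0}^{\tau_1}\big[\mathbb E|\rho|^2\big]_{s=0}^{s=s_1}\,d\tau.\tag{10}$$

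**Differentiating in $\tau$.** We have $\|\bar X\|_s^2-\|g_r\|_s^2=\min_p\|\bar X-p(Y_\tau)\|_s^2$, the minimum being over polynomials of degree at most $r$. For fixed $p$, the heat equation shows that the $\tau$-derivative of the objective is $\mathbb E_s[|\nabla p|^2-(\bar X-p)\cdot\Delta p]$. At $p=g_r$ the second term vanishes by orthogonality. The minimiser is smooth in $\tau$, so
$$\partial_\tau\|g_r\|_s^2=-\|\nabla_yg_r\|_s^2.\tag{11}$$

**Differentiating in $s$.** Put $\mathsf a=\mathbb E_s\nabla\phi$ and $\mathsf G=\mathbb E_s\phi\phi^\top$. Integration by parts gives $\rho_r=-\mathsf a^\top\mathsf G^{-1}\phi$, so $\|\rho_r\|_s^2=\operatorname{tr}(\mathsf a^\top\mathsf G^{-1}\mathsf a)$. The second-order Taylor term of this function in a direction $(\dot{\mathsf a},\dot{\mathsf G})$ is
$$\big|\mathsf G^{-1/2}(\dot{\mathsf a}-\dot{\mathsf G}\mathsf G^{-1}\mathsf a)\big|^2.$$
By (1), $\mathsf a$ and $\mathsf G$ are martingales. For the coefficient of $dW_i$, the inner bracket equals $\mathbb E_s[\bar X_i(\nabla\phi+\phi\rho_r^\top)]$.

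Define a matrix-valued polynomial $w$ of degree at most $r$ by
$$\mathbb E_s[wf]=\mathbb E_s[\bar X\otimes(\nabla f+f\rho_r)]\qquad\text{whenever }\deg f\le r.\tag{12}$$
By Itô's formula, $\|\rho_r\|_s^2$ has drift $\|w\|_s^2$. Since $\|\rho_r\|_s^2\le\|\rho\|_s^2\le k/\tau$, localisation gives
$$\big[\mathbb E|\rho_r|^2\big]_{s=0}^{s=s_1}=\int_0^{s_1}\mathbb E|w|^2ds.\tag{13}$$

**Comparing the derivatives.** In the first term of (12) we may replace $\bar X$ by $g_r$. Integration by parts then gives
$$\mathbb E_s[(w+\nabla g_r)f]=\mathbb E_s\big[\nabla(fg_r)+f\,\bar X\otimes\rho_r\big]=\mathbb E_s\big[f\,(\bar X\otimes\rho_r-g_r\otimes\rho)\big].$$
Both $f\rho_r$ and $fg_r$ have degree at most $2r$. We may therefore replace $\bar X$ by $g_{2r}$ and $\rho$ by $\rho_{2r}$. Thus $w=\mathcal E_r-\nabla g_r$.

Let $\alpha(s,\tau)=\mathbb E|g-g_r|^2$ and $\beta(s,\tau)=\mathbb E|\rho-\rho_r|^2$. Pythagoras' theorem together with (10), (11) and (13) yields
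$$\int_0^{s_1}\![\alpha(s,\tau_0)-\alpha(s,\tau_1)]\,ds+\int_{\tau_0}^{\tau_1}\![\beta(0,\tau)-\beta(s_1,\tau)]\,d\tau=\iint\mathbb E\big[|w|^2-|\nabla g_r|^2\big].\tag{14}$$

**Boundary terms.** Comparison with the estimator $Z_s/s$ gives $\mathbb E\Sigma_s\preceq I/s$. By (6), (9) and the Gaussian bound on mutual information,
$$\int_0^\infty\!\alpha(s,\tau_1)\,ds\le\frac{\operatorname{tr}H\Sigma_0H^\top}{\tau_1},\qquad\int_{\tau_0}^\infty\!\beta(s_1,\tau)\,d\tau\le\frac{|H|^2}{s_1\tau_0},\qquad\int_{s_1}^\infty\!\alpha(s,\tau_0)\,ds\le\frac{|H|^2}{s_1\tau_0}.\tag{15}$$
The first integral is at most $2I(X;Y_{\tau_1})$ and the last is at most $2I(X;Y_{\tau_0}\mid Z_{s_1})$. Also, (9) and (11) give $\iint\mathbb E|\nabla g_r|^2\le2I(X;Y)$.

Letting $s_1,\tau_1\to\infty$ in (14) proves (7). Cauchy–Schwarz gives the stated inequality. ∎

### B.2 Appell tensors and flattenings

Let $\eta$ have log-Laplace transform $\Psi$ and cumulants $\kappa_j$. Its classical Appell tensors are
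$$A_p=\nabla_\theta^p\,e^{\theta\cdot\eta-\Psi(\theta)}\big|_{\theta=0}.$$
The leading term of $A_p$ is $\eta^{\otimes p}$. For $p\ge1$ we have $\mathbb EA_p=0$, and $\nabla\langle c,A_p\rangle=p\langle c,A_{p-1}\rangle$ for symmetric $c$. The tensor $\mathbb E[U\otimes A_p]$ is the joint cumulant of $U$ and $p$ copies of $\eta$.

Differentiating $\exp(\Psi(\theta+\theta')-\Psi(\theta)-\Psi(\theta'))$ gives
$$\mathbb E[A_p\otimes A_q]=\sum_\pi\bigotimes_{J\in\pi}\kappa_{|J|},\tag{16}$$
where $\pi$ runs over partitions of the indices with no block inside a single factor. The same formula holds for three factors.

If $\eta$ has Poincaré constant $C_P$, induction on $p$ gives
$$\big(\mathbb E\langle c,A_p\rangle^2\big)^{1/2}\le p!\,C_P^{p/2}|c|.\tag{17}$$
The one-block term of (16) is a flattening of $\kappa_{p+q}$. The other terms are tensor products of flattenings of lower cumulants. A second induction therefore gives
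$$\|\kappa_j\|_\flat\le C_jC_P^{j/2}.\tag{18}$$

Finally, suppose two tensors are contracted along at least one index, and each keeps a free index. Then
$$\|T\cdot U\|_\flat\le\|T\|_\flat\|U\|_\flat.\tag{19}$$
Indeed, in any flattening of the result, one tensor has a free row index and the other has a free column index. Put the contracted indices in the columns of the former and the rows of the latter. The flattening is then a product of two flattenings, each tensored with an identity.

### B.3 Proof of Proposition 2

**Product priors.** Here $K_j$ is diagonal, so $\|K_j\|_\flat\le C_j\max_i\mathbb E_s|\bar X_i|^j$. For every $p\ge1$,
$$\|\bar X_i\|_{L^p}\le2\min\big(\|X_i\|_{L^p},\|X_i-Z_{s,i}/s\|_{L^p}\big)\le C_p(1+s)^{-1/2}.$$
Markov's inequality and a union bound give tameness.

**Log-concave priors.** Every log-concave law on $\mathbb R^n$, $n\ge2$, satisfies $C_P\le C\log n\,\|\mathrm{Cov}\|$ (Klartag, 2023). Bizeul et al. (2026) removed the logarithm, but this is not needed here. By (18), it suffices to show $\|\Sigma_s\|\prec(1+s)^{-1}$.

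The Brascamp–Lieb inequality gives $\|\Sigma_s\|\le1/s$. For small $s$ we use a stopping argument as in Eldan (2013). By (1), $d\Sigma=K_3(dW)-\Sigma^2ds$. Let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $\tilde K$ be the third cumulant of the whitened law in the eigenbasis. For an integer $p\ge2$, the drift of $\operatorname{tr}\Sigma^p$ is at most
$$p^2\sum_{i,j,l}\max(\lambda_i,\lambda_j,\lambda_l)^{p+1}\tilde K_{ijl}^2\le3p^2\|\tilde K\|_\flat^2\operatorname{tr}\Sigma^{p+1}\le Cp^2\log^3\!n\;\|\Sigma\|\operatorname{tr}\Sigma^p.$$
Stop when $\|\Sigma\|=n^c$. For $s\le n^{-c}/\log^3n$, Grönwall's inequality gives $\mathbb P(\|\Sigma_s\|\ge n^c)\le e^{Cp^2}n^{1-cp}$. For larger $s$ use the bound $1/s$. Since $c$ and $p$ are arbitrary, the claim follows. ∎

### B.4 Random projections of cumulants

In B.4–B.7 we assume the hypotheses of Theorem 2 and put $\varepsilon=k/n$. We realise $H=(GG^\top)^{-1/2}G$, with $G$ a standard Gaussian $k\times n$ matrix. With probability $1-e^{-cn}$, all singular values of $G$ are comparable to $\sqrt n$.

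**Lemma 1.** *Uniformly in $s\ge0$ and $\tau\ge\sigma^2$, we have $\|S^{-1}\|\prec1+s$.*

*Proof.* This is immediate in case (a), and in case (b) when $s=0$.

An isotropic log-concave density is at most $C^n$ (Klartag and Lehec, 2025). For $s>0$, the density of $\mu_{s,Z_s}$ is therefore at most $C^ns^{-n/2}/p_s(Z_s)$, where $p_s$ is the density of $Z_s$.

We have $|Z_s|^2\prec ns(1+s)$. Inside a ball of volume $v$, the set $\{p_s\le e^{-n}/v\}$ has probability at most $e^{-n}$. Hence $p_s(Z_s)^{-2/n}\prec s(1+s)$. Gaussians maximise entropy at fixed covariance, so $(\det\Sigma)^{-1/n}\prec1+s$.

Since $\|\Sigma\|\prec(1+s)^{-1}$, the $\lceil n/2\rceil$-th largest eigenvalue $\lambda_*$ satisfies $\lambda_*^{-1}\prec1+s$. Let $Q$ project onto the leading $\lceil n/2\rceil$ eigenvectors. It is independent of $G$, so $HQH^\top\succeq cI$ with probability $1-e^{-cn}$. Finally, $S\succeq\lambda_*HQH^\top$. ∎

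Let $\eta=S^{-1/2}(Y_\tau-Hm)$, with cumulants $\kappa_j$ and Appell tensors $A_p$ under $\mathbb E_s$. Then $\kappa_2=I$. Let $T_q$ be the joint cumulant of $\sqrt{1+s}\,\bar X$ and $q$ copies of $\eta$. It has one *signal* index and $q$ *measurement* indices. Put $\chi=\varepsilon^{1/2}+k^{-1/2}\le2$.

**Lemma 2.** *For fixed $q\ge1$, we can write $T_q=T_q'+T_q''$ with*
$$|T_q'|\prec\sqrt n\,\varepsilon^{q/2},\qquad\|T_q'\|_\flat\prec\varepsilon^{(q-1)/4},\qquad|T_q''|\prec\varepsilon^{q/4}.$$
*For fixed $j=a+b\ge3$, view $\kappa_j$ as a map from $b\ge1$ indices to $a\ge1$ indices. Then $\kappa_j=\kappa'+\kappa''$ with*
$$\|\kappa'\|\prec\chi\,\varepsilon^{(a-b)/2},\qquad\|\kappa'\|_\flat\prec\varepsilon^{(j-2)/4},\qquad|\kappa''|\prec\varepsilon^{(j-1)/4}.$$

*Proof.* Put $K=(1+s)^{(q+1)/2}K_{q+1}$. This tensor is independent of $G$ and satisfies $\|K\|_\flat\prec1$ and $|K|\le\sqrt n\|K\|_\flat$.

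To obtain $T_q$, apply $n^{-1/2}G$ to $q$ indices of $K$, followed by $(1+s)^{-1/2}S^{-1/2}(GG^\top/n)^{-1/2}$. The latter matrix has norm $\prec1$ by Lemma 1, so it can be ignored in all the estimates. Let $T_q'$ come from the Wick-ordered product $:\!G^{\otimes q}\!:$, and let $T_q''$ be the remainder.

*Euclidean norms.* A term of the Wick expansion with $l$ contracted pairs is, up to a permutation of indices,
$$n^{-q/2}\,I_k^{\otimes l}\otimes\big(:\!G^{\otimes(q-2l)}\!:\ \operatorname{tr}^lK\big).$$
Given $K$, its mean square is at most $Cn^{-q}k^{q-l}|\operatorname{tr}^lK|^2$. For $l\ge1$ we have $|\operatorname{tr}^lK|\le n^{l/2}\|K\|_\flat$. The mean square is thus $\prec n\varepsilon^q$ for $l=0$, and $\prec\varepsilon^{q-l}\le\varepsilon^{q/2}$ otherwise. Gaussian hypercontractivity gives the bounds on $|T_q'|$ and $|T_q''|$.

*Operator norms.* Write $G=q^{-1/2}(G_1+\dots+G_q)$ with independent standard Gaussian matrices. Then
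$$:\!G^{\otimes q}\!:\;=q^{q/2}\,\mathbb E[G_1\otimes\dots\otimes G_q\mid G].$$
By Jensen's inequality, it suffices to bound moments with an independent matrix on each index.

The noncommutative Khintchine inequality states that, for matrices $U_i$ of size polynomial in $n$ and independent standard Gaussians $\gamma_i$,
$$\Big(\mathbb E\big\|\textstyle\sum\gamma_iU_i\big\|^p\Big)^{1/p}\le C\sqrt{p+\log n}\ \max\Big(\big\|\sum U_iU_i^\top\big\|,\big\|\sum U_i^\top U_i\big\|\Big)^{1/2}.$$
So applying $n^{-1/2}G_1$ to one row index of a matrix $U$ gives norm at most $\sqrt\varepsilon\|U\|+n^{-1/2}\|U^\to\|$, in every fixed moment and up to logarithms. Here $U^\to$ is $U$ with that index moved to the columns. We iterate this estimate, as in Haagerup and Pisier (1993).

Consider a flattening of $T_q'$ whose rows are $a\ge1$ measurement indices. Iterate over those indices, and bound the other Gaussian matrices by their operator norms. Every resulting term involves a flattening of $K$, except the one in which all $a$ indices move, which involves $|K|$. Alternatively, iterate over the $q-a$ measurement indices in the columns. Both groups then stay nonempty. Since $1/n\le\varepsilon$, the flattening has norm
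$$\prec\min\big\{\varepsilon^{a/2}+n^{(1-a)/2},\ \varepsilon^{(q-a)/2}\big\}.\tag{20}$$
The first entry is at most $2\varepsilon^{(a-1)/2}$. The geometric mean of the two entries gives $\|T_q'\|_\flat\prec\varepsilon^{(q-1)/4}$.

*Cumulants of $\eta$.* For $j\ge3$, the tensor $\kappa_j$ is $T_{j-1}$ with a matrix of norm $\prec1$ applied to its signal index. Place that index among the $b$ inputs, and split $T_{j-1}$ as above. The last two claimed bounds follow. For the first, (20) gives $\chi\varepsilon^{(a-1)/2}$ when $a\ge2$. When $a=1$ we have $b\ge2$, and $\|\kappa'\|\prec1\le\chi\varepsilon^{(1-b)/2}$. ∎

### B.5 The hierarchy stalls

Fix a degree $R$. By (16), the Gram operator of $(A_p/\sqrt{p!})_{1\le p\le R}$ on symmetric tensors is $I+\Omega$. Up to permutations and constants, each entry of $\Omega$ is a sum of boundedly many tensor products of identities and at least one cumulant of order three or more. Lemma 2 gives
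$$\|\Omega\|\prec\varepsilon^{1/4}\le n^{-\delta/4}.\tag{21}$$

**Lemma 3.** *Fix $0\le r<R$, and put $e^*=\langle T_{r+1},A_{r+1}\rangle/\big((r+1)!\sqrt{1+s}\big)$. Then*
$$\sqrt{1+s}\,\|g_R-g_r\|_s+\|S^{1/2}(\rho_R-\rho_r)\|_s\prec\sqrt n\,\varepsilon^{(r+1)/2}+\varepsilon^{(r+1)/4},\tag{22}$$
$$\sqrt{1+s}\,\|g_R-g_r-e^*\|_s\prec(\varepsilon^{1/4}+k^{-1/2})\sqrt n\,\varepsilon^{(r+1)/2}+\varepsilon^{(r+1)/4}.\tag{23}$$

*Proof.* Write $\sqrt{1+s}\,g_R=\sum_{p=1}^R\langle c_p,A_p\rangle/\sqrt{p!}$. The normal equations give $c=(I+\Omega)^{-1}(T_p/\sqrt{p!})_p$. By (21), the Neumann series can be truncated at a fixed depth with remainder $\prec\varepsilon^R$.

Each remaining term of $c_p-T_p/\sqrt{p!}$ starts from some $T_q$ and applies one or more cumulant blocks to measurement indices. If block $i$ consumes $b_i$ indices and creates $a_i$, then
$$q+\sum_i(a_i-b_i)=p,\qquad j_i-2\ge a_i-b_i,\qquad\text{where }j_i=a_i+b_i.$$
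Split every factor as in Lemma 2. There are three cases.

- *No factor is doubly primed.* Use $|T_q'|$ and the operator norms of the blocks. The term is $\prec\chi\sqrt n\,\varepsilon^{p/2}$.
- *The initial factor is $T_q''$.* Every block has operator norm $\prec\varepsilon^{(j_i-2)/4}$. The term is $\prec\varepsilon^{p/4}$.
- *The first doubly primed factor is a block.* Use (19) to bound the flattenings of the tensor preceding it, which always retains its signal index. Use the Euclidean norm of this block and the operator norms of all later blocks. The exponent of $\varepsilon$ is at least $\frac14[(q-1)+\sum_i(j_i-2)+1]\ge p/4$.

Hence
$$\big|c_p-T_p/\sqrt{p!}\big|\prec\chi\sqrt n\,\varepsilon^{p/2}+\varepsilon^{p/4}.$$
Now
$$\sqrt{1+s}\,(g_R-g_r)=(I-\Pi_r)\sum_{p>r}\langle c_p,A_p\rangle/\sqrt{p!},$$
which gives the first part of (22). It also gives (23), because $\|\Pi_r\langle T_{r+1},A_{r+1}\rangle\|_s\prec\varepsilon^{1/4}|T_{r+1}|$ by (21).

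For the score, $\mathbb E_s[S^{1/2}\rho\otimes A_p]=-\mathbb E_s\nabla_\eta A_p$. This equals $-I_k$ for $p=1$ and vanishes otherwise. These tensors satisfy the bounds used for $T_p'$, so the same argument applies. ∎

### B.6 Proof of Theorem 2 for polynomially bounded precision

Assume $\sigma^2\ge n^{-D}$ for a fixed $D>0$. This includes case (a).

**Products of polynomials.** Uniformly over polynomials of a fixed degree,
$$\|\nabla_\eta f\|_s\prec\|f\|_s,\qquad\|\Pi_R(f_1f_2)\|_s\prec\|f_1\|_s\|f_2\|_s.\tag{24}$$
The first bound follows from (21) and the derivative rule for $A_p$.

For the second, expand $\mathbb E_s[f_1f_2f_3]$ in Appell tensors and use (16) with three factors. The blocks that miss the third factor contract the first two coefficient tensors through a matrix of norm $\prec1$. The other blocks form an operator of norm $\prec1$ from the remaining indices to those of the third factor. By (21), $|\mathbb E_s[f_1f_2f_3]|\prec\prod_i\|f_i\|_s$. Duality gives the claim.

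Since
$$\mathcal E_R=\Pi_R\big[(g_{2R}-g_R)\otimes\rho_R-g_R\otimes(\rho_{2R}-\rho_R)\big],$$
Lemma 1, (22) and (24) give $\|\mathcal E_R\|_s\prec n\varepsilon^{R/4}$ and $\|\nabla_yg_R\|_s\prec\sqrt n$. With $w$ defined by (12) at degree $R$,
$$\big(\|w\|_s^2-\|\nabla_yg_R\|_s^2\big)_+\prec n^2\varepsilon^{R/4}.\tag{25}$$

**Exceptional events.** To take expectations in (25), it suffices by Cauchy–Schwarz to show $\mathbb E\|w\|_s^4\le n^C$, where $C$ may depend on $R$ and $D$.

Let $\deg f\le R$. Hermite expansion given $X$ shows $\|\nabla_yf\|_s^2\le(R/\tau)\|f\|_s^2$. By Markov's inequality there is a point $x$ with
$$|x-m|^2\le3\operatorname{tr}\Sigma,\qquad\mathbb E_\xi f(Hx+\sqrt\tau\xi)^2\le3\|f\|_s^2.$$
Hermite expansion about $Hx$ then gives
$$|f(y)|\le Ck^R\|f\|_s\big(1+|y-Hx|/\sqrt\tau\big)^R.$$
Apply this to the components of $\rho_R$, using $\|\rho_R\|_s^2\le k/\tau$. Tameness at $s=0$ bounds each centred moment of $X$ by a power of $n$. Since (12) gives
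$$\|w\|_s\le\sqrt{kR/\tau}\,\|\bar X\|_s+\|\bar X\otimes\rho_R\|_s,$$
the required bound follows.

**Conclusion.** Take $s_1=n^{D+r+2}$ and $\tau_1=\sigma^2+n^{r+2}$. All three quantities in (15) are $O(n^{-r-1})$, at every degree. The area of the rectangle is a power of $n$ that does not depend on $R$. By (14) and (25), we can therefore fix $R>r$ so large that
$$\mathbb E_H\mathcal L_R=O(n^{-r-1}).\tag{26}$$

By orthogonality, $\mathcal L_r=\mathcal L_R+\frac12\int_0^\infty\mathbb E|g_R-g_r|^2ds$. The range $s>s_1$ is controlled by (15). On $[0,s_1]$ use (22), together with $\|g_R-g_r\|_s^2\le\operatorname{tr}\Sigma$ on exceptional events. Since $\int_0^{s_1}ds/(1+s)=O(\log n)$, this proves (8). ∎

### B.7 Vanishing noise

Let $\mu$ be isotropic and log-concave, and let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^n$. Put $\omega(\tau)=h(X+\sqrt\tau\zeta)-h(X)$. We claim
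$$\omega(\tau)\le Cn^{4/3}\tau^{1/3}.\tag{27}$$

Let $U,U'$ be independent copies of $X+\sqrt\tau\zeta$, with density $e^{-\Phi}$. Convexity gives
$$\nabla\Phi(U)\cdot U'\le[\Phi(U')-\Phi(0)]_++[\Phi(0)-\Phi(U)+\nabla\Phi(U)\cdot U].$$
Both brackets are nonnegative. Since $\mathbb E[\nabla\Phi(U)\cdot(U-x)]=n$ for every $x$, the first has mean at most $\mathbb E\Phi(U)-\min\Phi\le n$. The second has mean at most $n$ by Jensen's inequality.

As $U'$ is centred and log-concave with covariance at least $I$, we have $\mathbb E(v\cdot U')_+\ge c|v|$. Hence $\mathbb E|\nabla\Phi|\le Cn$. Tweedie's formula gives $\mathbb E|\nabla\Phi|^4\le3n^2/\tau^2$. Hölder's inequality gives $\mathbb E|\nabla\Phi|^2\le Cn^{4/3}\tau^{-2/3}$, and de Bruijn's identity yields (27).

Now let $0<\sigma^2<\tau$ and $s_0>0$. We compare the errors at noise variances $\sigma^2$ and $\tau$.

**Times below $s_0$.** By (11), $\mathbb E|g_r|^2$ decreases with the noise variance. By (9), the error on $[0,s_0]$ at variance $\sigma^2$ exceeds that at variance $\tau$ by at most
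$$I(Y_0;Z_{s_0})-I(Y_\tau;Z_{s_0})\le h(Y_\tau\mid Z_{s_0})-h(Y_0\mid Z_{s_0})\le I(\zeta;U,Z_{s_0}),$$
where $U=X+\sqrt\tau\zeta$ and $Y_\tau=HU$. The vectors $U$ and $Z_{s_0}-s_0U=B_{s_0}-s_0\sqrt\tau\zeta$ are independent given $\zeta$. The last quantity is therefore at most $\omega(\tau)+ns_0\tau/2$.

**Times above $s_0$.** Put $\Lambda_s=sI+H^\top H/\sigma^2$. The statistic $\Lambda_s^{-1}(Z_s+H^\top Y/\sigma^2)$ is sufficient for $X$ and affine in $Y$. It has the form $X+\Lambda_s^{-1/2}\zeta$. Proposition 1 and the I-MMSE identity give
$$\alpha(s,\sigma^2)\le\operatorname{tr}\Lambda_s^{-1}-\mathbb E\big|X-\mathbb E[X\mid Z_s,Y]\big|^2=-2\,\partial_sh(X+\Lambda_s^{-1/2}\zeta).$$
The error on $[s_0,\infty)$ is thus at most $\omega(1/s_0)$.

Altogether, displaying the noise variance as an argument,
$$\mathcal L_r(\sigma^2)\le\mathcal L_r(\tau)+\omega(\tau)+ns_0\tau/2+\omega(1/s_0).$$
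This extends to $\sigma=0$ by Fatou's lemma. Indeed, as $\sigma\downarrow0$, $\mathbb E|g|^2$ converges to its noiseless value by martingale convergence, and $\mathbb E|g_r|^2$ does so by (5) and dominated convergence.

Take $\tau=n^{-D}$ and $s_0=n^{D/2}$ with $D$ large, and apply B.6 at variance $\tau$. This completes the proof of Theorem 2. ∎

## C Proofs for Section 6

Put $\Theta=n\varepsilon^{r+1}$, $P=H^\top H$ and $h_i=He_i$. Let $\varkappa_i$ be the cumulant of order $r+2$ of $\nu_{s,Z_{s,i}}$. For a product prior,
$$e_i^*=\frac{\varkappa_i}{(r+1)!}\big\langle(S^{-1/2}h_i)^{\otimes(r+1)},A_{r+1}\big\rangle.\tag{28}$$
In both parts $\Theta\ge1$ and $k\ge\sqrt n$, so the right side of (23) is $O(n^{-c}\sqrt\Theta)$. Standard concentration for random projections gives $\max_{i,j}|P_{ij}-\varepsilon\delta_{ij}|\prec\sqrt k/n$.

### C.1 Proof of Theorem 3(i)

Fix $s\in[1,2]$. If $\mathbb E\varkappa_1^2=0$, the log-Laplace transform of $\nu_{s,0}$ is a polynomial. Marcinkiewicz's theorem then makes $\nu_{s,0}$, and hence $\nu$, Gaussian or degenerate. So $\mathbb E\varkappa_1^2>0$.

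With probability tending to one,
$$\|G\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+2\sqrt{k\|\Sigma\|}\le C\sqrt n,$$
and therefore $\|S\|\le C$. By (21), (28) and the law of large numbers, $\|e^*\|_s^2\ge c\,\Theta\,\mathbb E\varkappa_1^2$ with probability tending to one. By (23), the same holds for $\|g_{r+1}-g_r\|_s^2$ with a smaller $c$.

Since $\|g-g_r\|_s\ge\|g_{r+1}-g_r\|_s$, Fatou's lemma on $[1,2]$ gives $\mathbb E_H\mathcal L_r\ge c\,\Theta$. Proposition 1 extends the bound to all rules of degree at most $r$. ∎

### C.2 Proof of Theorem 3(ii)

Here $\Theta\to1$. We take $\lambda\le1/2$, and constants depend only on $r$ and $\sigma$. All conditional laws of $X$ below are $\frac12$-strongly log-concave. In particular, $\|S\|$, $\|S^{-1}\|$ and the Poincaré constants of $Y$ and $\eta$ are bounded, so (17) applies with constant factors.

**Size of the error.** Up to a quadratic function of $z$, the log-partition function of $\nu_{s,z}$ is
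$$\log\mathbb E\exp\Big(\lambda\cos\Big(\frac z{1+s}+\frac{\gamma}{\sqrt{1+s}}-\frac{(r+2)\pi}2\Big)\Big),\qquad\gamma\sim\mathcal N(0,1).$$
Differentiate $r+2$ times and expand in $\lambda$. The law $\nu$ is within $O(\lambda)$ of $\mathcal N(0,1)$ in total variation. At $\lambda=0$, the variable $Z_{s,i}/(1+s)+\gamma/\sqrt{1+s}$ is standard Gaussian. Hence
$$|\varkappa_i|\le\frac{C\lambda}{(1+s)^{r+2}},\qquad\mathbb E\varkappa_i=\frac{\lambda e^{-1/2}+O(\lambda^2)}{(1+s)^{r+2}}.\tag{29}$$
Let $d_s=g-g_r$. Equations (15), (17), (23), (26), (28) and (29) give
$$\int_0^\infty\mathbb E|d_s-e^*|^2ds=o(1),\qquad\mathbb EN^2=2\,\mathbb E_H\mathcal L_r\le C\lambda^2+o(1),\tag{30}$$
where $N$ is the martingale limit in (3).

**A statistic of the output.** Let $A^0_{r+1}$ be the Appell tensor of $Y$ given $H$. Define
$$v_i(Y)=\langle h_i^{\otimes(r+1)},A^0_{r+1}\rangle,\qquad F=v(Y)\cdot\big(X-\mathbb E[X\mid Y,H]\big).$$
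By (17),
$$\mathbb E|v|^2\le C\,\mathbb E\sum_iP_{ii}^{r+1}\le C,$$
$$\mathbb E|Pv|^2\le C\,\mathbb E\sum_{i,j}|P_{ij}|^{r+2}\le C\,\mathbb E\Big[n\max_iP_{ii}^{r+2}+k\max_{i\ne j}|P_{ij}|^r\Big]=o(1).$$
For polynomials of fixed degree under log-concave laws, the $L^4$ and $L^2$ norms are comparable with dimension-free constants (Carbery and Wright, 2001). Applying this given $H$, and using strong log-concavity of the posterior, we get $\mathbb EF^4\le C\,\mathbb E|v|^4\le C$.

**Correlation with the error.** Let $\Sigma_s^Y=\operatorname{Cov}(X\mid Z_s,Y,H)$. Equation (1) for the posterior gives $F=\int_0^\infty v^\top\Sigma_s^Y\,dW^Y$. Therefore
$$\mathbb E[FN]=\int_0^\infty\mathbb E[v^\top\Sigma_s^Yd_s]\,ds.$$
The Hessian of the posterior potential is within $\lambda$ of $(1+s)I+P/\sigma^2$ in operator norm. The Brascamp–Lieb and Cramér–Rao inequalities give
$$\Big|\Sigma_s^Yv-\frac v{1+s}\Big|\le\frac{2\lambda|v|+|Pv|}{1+s}.$$
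By (30),
$$\mathbb E[FN]=\int_0^\infty\frac{\mathbb E[v\cdot d_s]}{1+s}\,ds+O(\lambda^2)+o(1).$$

The error $d_s$ is orthogonal to polynomials of degree at most $r$. We may thus replace $v_i$ by $\langle(S^{1/2}h_i)^{\otimes(r+1)},A_{r+1}\rangle$, which has the same leading term. The resulting vector has bounded mean square, so (30) lets us replace $d_s$ by $e^*$ at total cost $o(1)$. By (16) and (28), the conditional inner product is then
$$\sum_i\varkappa_iP_{ii}^{r+1}\big(1+O(\|\Omega\|)\big).$$
Here $\|\Omega\|$ is bounded and satisfies (21). The $\varkappa_i$ are independent of $H$, and $\mathbb E\sum_iP_{ii}^{r+1}\to1$. By (29), $\mathbb E[FN]\ge c\lambda$ for small fixed $\lambda$ and large $n$.

**Passing to total variation.** Truncate $F$ to $[-L,L]$, and call the result $f$. Set $f=0$ at the failure symbol. Since $\mathbb E(F-f)^2\le C/L^2$, we can fix $L$ independently of $\lambda$ so that $\mathbb E[fN]\ge c\lambda/2$.

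In (3), write
$$e^{-N-V/2}=1-N-V/2+\mathcal R,\qquad\mathcal R\ge0.$$
The mean of $\mathcal R$ plus the singular mass of $\mathbb Q^y$ equals the mean of $V/2$. Averaging over $H$ and $Y$ gives
$$\big|\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f+\mathbb E[fN]\big|\le2L\,\mathbb E_H\mathcal L_r\le CL\lambda^2+o(1).$$
The function $f$ depends only on $H$, $Y$ and the output. Hence
$$2L\;\mathbb E\big\|q^Y-\mu(\cdot\mid Y)\big\|_{\rm TV}\ge c\lambda/2-CL\lambda^2-o(1).$$
For small fixed $\lambda$, the right side has a positive limit. ∎
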